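# Generic Convergence of the Multipliers of a Multiobjective Homotopy Method at Minimizers of Finite Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the Mangasarian-Fromovitz constraint qualification, a solution of a multiobjective programming problem may have many multipliers. We ask whether the combined homotopy interior point method selects one of them. For $C^k$ data, $k\ge2$, and almost every initial multiplier, we prove that a path which accumulates at a minimizer of order $k$ of the weighted objective converges together with its multipliers. Neither strict complementarity nor analyticity is assumed. For convex problems with a bounded feasible set and such a minimizer, this holds for every initial point. For each $k\ge3$, a convex example shows that it can fail for every initial point when the data are only $C^{k-1}$. Under strict complementarity, the limit is a weighted analytic center or a critical multiplier, and the second case can occur with probability one.

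**Keywords:** Multiobjective Programming Problem; Homotopy Method; MFCQ; Central Path; Critical Multiplier

## 1. Introduction

Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the sets of vectors with nonnegative and with positive entries. Vector inequalities are read componentwise. The symbol $\nabla$ denotes the Jacobian of a vector function or the column gradient of a scalar function.

We study the multiobjective programming problem (MOP)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,$$

where $f$, $g$, $h$ are $C^2$ maps from $\mathbb R^n$ to $\mathbb R^p$, $\mathbb R^m$, $\mathbb R^s$. Put

$$\Omega=\{x:g(x)<0,\ h(x)=0\},\qquad I(x)=\{i:g_i(x)=0\},$$

$$\Lambda^{++}=\Big\{\lambda\in\mathbb R^p_{++}:\sum_i\lambda_i=1\Big\}.$$

The Karush-Kuhn-Tucker (KKT) system at a feasible point $x$ is

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu+\nabla h(x)^Tv=0,\qquad Ug(x)=0,\tag{1}$$

with $\lambda\in\mathbb R^p_+\setminus\{0\}$, $u\in\mathbb R^m_+$ and $U=\operatorname{diag}(u)$.

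Lin, Li and Yu (Ref. [1]) developed the combined homotopy interior point method for nonconvex programming. Song and Yao (Ref. [2]) carried it over to (MOP). In the form used by Yao and Song (Ref. [3]), one writes $\omega=(x,\lambda,u,v)$, chooses $\omega^0\in\Omega\times\Lambda^{++}\times\mathbb R^m_{++}\times\{0\}$, and follows the zeros of

$$H(\omega,\omega^0,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla f(x)^T\lambda+\nabla g(x)^Tu\big)+\nabla h(x)^Tv+\mu(x-x^0)\\ h(x)\\ Ug(x)-\mu U^0g(x^0)\\ (1-\mu)\big(1-\sum_i\lambda_i\big)e-\mu\big(\lambda^{2/5}-(\lambda^0)^{2/5}\big)\end{bmatrix}\tag{2}$$

in $\Omega\times\mathbb R^{p+m}_{++}\times\mathbb R^s\times(0,1]$. Here $e=(1,\dots,1)^T$ and powers are taken componentwise.

By a *path* we mean a continuous curve of zeros, parametrized by $[0,\infty)$, which starts at $(\omega^0,1)$ and along which $\mu\to0$. A path is *regular* if it is $C^1$ with nonzero tangent and the Jacobian of $H$ in $(\omega,\mu)$ has full rank along it. The assumptions of Ref. [3] are as follows.

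(A1) $\Omega$ is nonempty and bounded.

(A2′) (MFCQ) At each $x\in\overline\Omega$, the matrix $\nabla h(x)$ has rank $s$, and some $d$ satisfies $\nabla h(x)d=0$ and $\nabla g_i(x)^Td<0$ for $i\in I(x)$.

(A3) At each $x\in\overline\Omega$, the Fréchet normal cone satisfies $(x+\hat N_{\overline\Omega}(x))\cap\overline\Omega=\{x\}$.

**Theorem 1.1** (Ref. [3]) *Under* (A1), (A2′) *and* (A3), *almost every $\omega^0$ gives a bounded regular path, and each accumulation point of $\omega$ as $\mu\to0$ solves* (1).

Ref. [2] assumes linear independence of the active gradients, as does the recent Ref. [4]. In that case convergence of $x$ and $\lambda$ forces convergence of $(u,v)$. Under MFCQ the multipliers form a polytope, so Theorem 1.1 raises a new question: *does the path select a multiplier, and if so, which one?*

The closest results concern logarithmic barrier trajectories and are of two kinds.

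The first kind assumes strict complementarity. McLinden (Ref. [5]) treated monotone problems. Wright and Orban (Ref. [6]) proved convergence to the analytic center of the multiplier set under MFCQ and a second-order sufficient condition at every multiplier. Okuno (Ref. [7]) obtained a semidefinite counterpart.

The second kind assumes analytic or polynomial data (see Refs. [8-10]). Outside these settings there are results on boundedness of the multipliers (Ref. [11]), and there are $C^\infty$ convex problems whose primal central path diverges (Ref. [12]).

We show that strict complementarity, second-order conditions and analyticity can all be dropped at a minimizer, for almost every $u^0$, if the order of smoothness is at least the order of growth. For convex problems the conclusion holds for every $u^0$, and also for the classical dual central path. We do not claim that the path of a nonconvex problem must approach a minimizer. Other KKT points are covered when they are approached at a corresponding Hölder rate.

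The main step shows that the limiting multipliers define a closed differential form, which forces them to be finite in number for generic $u^0$. Related principles are known for exact critical points of likelihood functions (Ref. [13]) and for minimizers of weighted sums (Ref. [14]). Here we need a version for approximate critical points, so that the data can be replaced by Taylor polynomials.

In Section 2, we prove the convergence theorems, identify the limit under strict complementarity, and give examples which show that the hypotheses are needed.

## 2. Main Results

Throughout this section (A2′) holds. Fix $\lambda^0\in\Lambda^{++}$ and put

$$F=\sum_i\lambda_i^0f_i,\qquad w_i=-u_i^0g_i(x^0)>0.$$

We call $x^*\in\overline\Omega$ a *minimizer of order $k$* if the following condition holds.

(A4) There is $c>0$ such that $F(x)-F(x^*)\ge c\|x-x^*\|^k$ for all $x\in\overline\Omega$ near $x^*$.

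For $k=2$ this is quadratic growth. It does not require the Hessian of the Lagrangian to be positive semidefinite on the critical cone at any multiplier (see Ref. [15] and Example 2.9).

**Lemma 2.1** *Every zero of* (2) *has $\lambda=\lambda^0$.*

**Proof:** All the differences $\lambda_i^{2/5}-(\lambda^0_i)^{2/5}$ equal $\kappa=(1-\mu)(1-\sum_i\lambda_i)/\mu$. If $\kappa>0$, then $\sum_i\lambda_i>1$, which gives $\kappa\le0$. The case $\kappa<0$ is excluded in the same way. ∎

Thus the zeros of (2) correspond, through $u_i=-\mu w_i/g_i(x)$, to the critical points on the manifold $\Omega$ of

$$\Phi_\mu(x)=(1-\mu)\Big(F(x)-\mu\sum_iw_i\log(-g_i(x))\Big)+\frac\mu2\|x-x^0\|^2.\tag{3}$$

We next localize the equations. Let the data be $C^k$, let $x^*\in\overline\Omega$, and put $A=I(x^*)$. Choose a $C^k$ chart of $\{h=0\}$ which sends $x^*$ to $0$. We keep the letters $x,F,g_i$ in this chart and normalize $F(0)=0$.

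Near $x^*$ we have $u_i=O(\mu)$ for $i\notin A$. Hence the zeros of (2) with $x$ near $x^*$ and $\mu\le1/2$ satisfy

$$\nabla F(x)+\sum_{i\in A}u_i\nabla g_i(x)=O(\mu),\qquad u_ig_i(x)=-\mu w_i\quad(i\in A).\tag{4}$$

Taking the inner product with the direction in (A2′) shows that $u$ is bounded there. Since $\nabla h(x^*)$ has rank $s$, the vector $v$ converges whenever $x\to x^*$, $\mu\to0$ and $u$ converges, and the limit solves (1). In local arguments, $u$, $w$ and sums over $i$ are restricted to $A$.

Let $P_0$ and $P_i$ be the Taylor polynomials of degree $k$ of $F$ and $g_i$ at $0$. They do not depend on $x^0$ or $u^0$. Their values approximate those of $F$ and $g_i$ within $o(\|x\|^k)$, and their gradients do so within $o(\|x\|^{k-1})$.

We use the following standard facts about semialgebraic sets (Ref. [16]). Sets defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has one-sided limits, possibly infinite. A point in the closure of a semialgebraic set is the initial point of an analytic arc which otherwise lies in the set.

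We also need Puiseux's theorem with parameters (Ref. [17]) in the following form.

(P) Let $W$ be a box with nonempty interior and let $\varphi:W\times(0,1)\to\mathbb R$ be semialgebraic. There is a compact box $W'\subset W$ with nonempty interior on which, for all small $\rho>0$, either $\varphi\equiv0$ or

$$\varphi(\theta,\rho)=\rho^q\,a(\theta,\rho^{1/N}).$$

Here $q$ is rational, $N$ is a positive integer, and $a$ is analytic and nowhere zero near $W'\times\{0\}$.

Our first theorem controls $x$. Its proof follows the usual curve selection proof of the Bochnak-Łojasiewicz inequality.

**Theorem 2.2** (*Rate of convergence*) *Let the data be $C^k$, $k\ge2$. If the $x$-component of a path accumulates, as $\mu\to0$, at a minimizer $x^*$ of order $k$, then $\|x-x^*\|^k=O(\mu)$ along the path.*

**Proof:** We claim that there are $\delta,C>0$ such that all zeros of (2) with $\|x\|\le\delta$ in the chart and $\mu\le1/2$ satisfy $\|x\|^k\le C\mu$.

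Otherwise there is a sequence of zeros with $0\ne x\to0$ and $\mu=o(\|x\|^k)$. Its multipliers are bounded. By (4) and (A4), it satisfies

$$\Big\|\nabla P_0+\sum u_i\nabla P_i\Big\|\le\varepsilon\|x\|^{k-1},\qquad\sum|u_iP_i|\le\varepsilon\|x\|^k,\qquad P_0\ge c'\|x\|^k>0,\tag{5}$$

with $\varepsilon\to0$ and a fixed $c'>0$. Curve selection gives an analytic arc $(x,u,\varepsilon)(\tau)$ which satisfies (5) for $\tau>0$ and has $x(0)=0$ and $\varepsilon(0)=0$.

If an analytic function $b$ vanishes at $0$, then $\tau|b'(\tau)|$ and $|b(\tau)|$ are comparable for small $\tau>0$. Apply this to $P_0$, to the $P_i$ and to the components of $x$ in the identity

$$\frac{dP_0}{d\tau}=\Big(\nabla P_0+\sum u_i\nabla P_i\Big)^T\frac{dx}{d\tau}-\sum u_i\frac{dP_i}{d\tau}.$$

We obtain $|P_0|=O(\varepsilon\|x\|^k)$, which contradicts (5). This proves the claim.

Once $C\mu<\delta^k$, the path cannot meet the sphere $\|x\|=\delta$. It enters the enclosed ball at arbitrarily late times, so it eventually stays there. ∎

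The next lemma is the main step. For $w,u\in\mathbb R^A_{++}$ and $\rho>0$, define

$$E_w(\rho,x,u)=\rho^{1-k}\Big\|\nabla P_0(x)+\sum u_i\nabla P_i(x)\Big\|+\sum\big|\rho^{-k}u_iP_i(x)+w_i\big|.$$

Let $S(w)$ be the set of limits of $u$ along sequences with

$$\rho\to0,\qquad\|x\|=O(\rho),\qquad E_w(\rho,x,u)\to0.$$

**Lemma 2.3** (*Finiteness*) *There is a nonzero polynomial $\Pi$ such that $S(w)$ is finite whenever $\Pi(w)\ne0$.*

**Proof:** We may assume $A\ne\varnothing$. The graph of $S$ is semialgebraic. So is the set of $w$ for which $S(w)$ is infinite, and it suffices to show that this set has empty interior.

Suppose that it has an interior point. Then, for some $j\in A$, the image of the graph under $(w,u)\mapsto(w,u_j)$ has dimension $|A|+1$. This image contains a box $W$ of points $\theta=(w,t)$ with $t>0$.

For each $\theta\in W$ there is a number $M(\theta)>0$ such that

$$\eta(\theta,\rho)=\inf\big\{E_w(\rho,x,u)+|u_j-t|:\ \|x\|\le M(\theta)\rho,\ u>0\big\}$$

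has lower limit $0$ as $\rho\to0$. Choose $M$ semialgebraically. Then $\eta$ is semialgebraic, so $\eta(\theta,\rho)\to0$ for each $\theta$.

Choose semialgebraic maps $x(\theta,\rho)$ and $u(\theta,\rho)$ which attain the infimum up to an error $\rho$. Put

$$\xi=\frac x\rho,\qquad r=\rho^{1-k}\Big(\nabla P_0(x)+\sum u_i\nabla P_i(x)\Big),\qquad\sigma_i=-\rho^{-k}u_iP_i(x).$$

For each $\theta$, as $\rho\to0$, the vector $\xi$ stays bounded, and $r\to0$, $\sigma_i\to w_i$, $u_j\to t$.

Apply (P) to all components of $\xi,r,\sigma,u$, shrinking $W$ each time and taking a common $N$. The pointwise behavior just described restricts the exponents: they are nonnegative for $\xi$, positive for $r$, and zero for $\sigma_i$ and $u_j$. Consequently, uniformly on $W$, the $\theta$-derivatives of $\xi$ are bounded, $r\to0$ and $\sigma_i\to w_i$. Moreover,

$$u_i=\rho^{q_i}a_i(\theta,\rho^{1/N}),\qquad a_i>0,\qquad a_j(\theta,0)=t.$$

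Let $d$ denote the differential in $\theta$ at fixed $\rho$. Then

$$d\Big[\rho^{-k}\Big(P_0(x)+\sum u_iP_i(x)\Big)\Big]=r^Td\xi-\sum\sigma_i\,d\log a_i.\tag{6}$$

The powers $\rho^{q_i}$ have disappeared, so multipliers which tend to zero cause no difficulty.

The right side of (6) converges uniformly to $-\sum w_i\,d\log a_i(\theta,0)$. Its integral over every closed curve is zero, so the same is true of the limit. The limit is smooth and therefore closed:

$$\sum dw_i\wedge d\log a_i(\theta,0)=0.$$

Evaluating on $(\partial/\partial w_j,\partial/\partial t)$ gives $\partial_t\log a_j(\theta,0)=0$. This contradicts $a_j(\theta,0)=t$. ∎

**Theorem 2.4** (*Convergence of the multipliers*) *Let the data be $C^k$, $k\ge2$, and let* (A2′) *hold. Fix $\lambda^0\in\Lambda^{++}$.*

1) *For each $x^*\in\overline\Omega$ there is a nonzero polynomial $\Pi$ such that, if $\Pi(w)\ne0$, then $\omega$ converges along every path with $\|x-x^*\|^k=O(\mu)$.*

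2) *For every $x^0\in\Omega$ and almost every $u^0\in\mathbb R^m_{++}$, the following holds. If the $x$-component of a path accumulates, as $\mu\to0$, at a minimizer of order $k$, then $\omega$ converges to a solution of* (1).

**Proof:** 1) Take $\Pi$ from Lemma 2.3 and put $\rho=\mu^{1/k}$. Along the path, $\|x\|=O(\rho)$ and $u$ is eventually bounded. By (4) and Taylor's formula, $E_w(\rho,x,u)\to0$.

Thus all accumulation points of $u$ lie in the finite set $S(w)$. The accumulation set of a bounded continuous curve is connected, so it is a single point. The other components of $\omega$ converge by Lemma 2.1 and the remarks around (4).

2) Minimizers of order $k$ are strict local minimizers, so there are at most countably many. For fixed $x^0$, the map $u^0\mapsto w$ is linear and invertible. Hence each minimizer excludes only a null set of vectors $u^0$ in part 1). Theorem 2.2 supplies the required rate. ∎

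For $C^\infty$ data we may take the union of the null sets over $k$. The theorem then covers all minimizers of finite order at once.

For convex problems, a standard monotonicity inequality removes the exceptional set.

**Theorem 2.5** (*Convex problems*) *Let $F$ and all $g_i$ be convex and $C^k$, $k\ge2$, let $h$ be affine, and let* (A1) *and* (A2′) *hold. Suppose that there is a minimizer $x^*$ of order $k$. Then, for every $x^0\in\Omega$ and every $u^0\in\mathbb R^m_{++}$, the zeros of* (2) *form a single path, and $\omega$ converges along it.*

**Proof:** For $0<\mu<1$, the function (3) is strongly convex and tends to $+\infty$ at the relative boundary of $\Omega$. For $\mu=1$ its only critical point is $x^0$. Hence (2) has exactly one zero for each $\mu$. It depends continuously on $\mu$ by the implicit function theorem.

Every accumulation point of $x$ is a KKT point for $F$, and so equals the unique minimizer $x^*$. By Theorems 2.2 and 2.4, the path converges if $\Pi(w)\ne0$.

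Now let $w$ be arbitrary. Let $(x,u)$ and $(x',u')$ belong to the zeros for $w$ and $w'$, with the same $x^0$ and the same $\mu<1$. Put

$$G=F+\frac{\mu}{2(1-\mu)}\|\cdot-x^0\|^2.$$

On $\{h=0\}$, the point $x$ minimizes $G+u^Tg$ and the point $x'$ minimizes $G+u'^Tg$. Adding the two resulting inequalities gives

$$u^Tg(x)+u'^Tg(x')\le u^Tg(x')+u'^Tg(x).$$

Substitute $g_i(x)=-\mu w_i/u_i$ and $g_i(x')=-\mu w_i'/u_i'$. This yields

$$\sum_{i=1}^m\Big(\sqrt{w_i'u_i/u_i'}-\sqrt{w_iu_i'/u_i}\Big)^2\le\sum_{i=1}^m\Big(\sqrt{w_i'}-\sqrt{w_i}\Big)^2.\tag{7}$$

Therefore $u_i'/u_i\to1$ as $w'\to w$, uniformly in $\mu$.

Let $w'\to w$ with $\Pi(w')\ne0$. Since $u$ is bounded, it is a uniform limit of functions which converge as $\mu\to0$. Hence $u$ converges, and so does $v$. ∎

The same proof gives convergence of the multipliers on the classical weighted central path, where the term $\mu(x-x^0)$ is absent. There $x(\mu)$ may be nonunique, but it still tends to $x^*$ and satisfies (4). Inequality (7), applied to the products $\mu w$, shows that $u(\mu)$ is unique and continuous. These are the only properties used.

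We next identify the limit. In the chart at a KKT point $x^*$, put

$$\mathcal M=\Big\{u\in\mathbb R^A_+:\nabla F(0)+\sum u_i\nabla g_i(0)=0\Big\},\qquad Z=\{d:\nabla g_i(0)^Td=0,\ i\in A\}.$$

For $u\in\mathcal M$, let $Q(u)$ be the restriction to $Z$ of the form $\nabla^2F(0)+\sum u_i\nabla^2g_i(0)$. If $Z=\{0\}$, set $\det Q(u)=1$.

We call $u$ *critical* if $\det Q(u)=0$. For positive $u$ this is the notion of Izmailov and Solodov, who studied the attraction of Newton iterates to such multipliers (Ref. [18]).

*Strict complementarity* means that $\mathcal M$ contains a positive vector. In that case the *weighted analytic center* $u^w$ is the maximizer of $\sum w_i\log u_i$ on $\mathcal M$.

**Theorem 2.6** (*Selection of the multiplier*) *Let the data be $C^2$ and let* (A2′) *hold. Suppose that $x\to x^*$ along a path and that strict complementarity holds at $x^*$. Then exactly one of the following occurs:*

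a) *$u\to u^w$, the center $u^w$ is not critical, and $\|x-x^*\|=O(\mu)$;*

b) *every accumulation point of $u$ is critical.*

*If the path is regular and $\det Q(u^w)<0$, then* b) *occurs and $\|x-x^*\|\ge c\sqrt\mu$ eventually, for some $c>0$.*

**Proof:** Put $t=\|x\|$. For $u'\in\mathcal M$, Taylor's formula gives $F(x)+\sum u_i'g_i(x)=O(t^2)$. The inner product of (4) with $x$ gives $F(x)+\sum u_ig_i(x)=O(t^2+\mu t)$. Subtracting, we find

$$-\sum u_i'g_i(x)=\mu\sum w_i\frac{u_i'}{u_i}=\mu\sum w_i+O(t^2+\mu t).\tag{8}$$

Consider a sequence on the path with $\mu\to0$ and $u\to u^*\in\mathcal M$.

1) Suppose that $t^2=o(\mu)$. Taking $u'>0$ in (8) shows that $u^*>0$. Then (8) gives $\sum w_i(u_i'-u_i^*)/u_i^*=0$ for all $u'\in\mathcal M$. Hence $u^*=u^w$.

2) Suppose that $t/\mu\to\infty$. Taking $u'>0$ in (8) gives $g_i(x)=o(t)$ for $i\in A$. So any limit $d$ of $x/t$ lies in $Z$. Take the inner product of (4) with $d'\in Z$ and divide by $t$. Since $d'$ is orthogonal to $\nabla F(0)$ and to every $\nabla g_i(0)$, the limit is $Q(u^*)(d,d')=0$. Hence $u^*$ is critical.

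Assume that some accumulation point $u^*$ is not critical. By 2), $t=O(\mu)$ along the corresponding sequence, and by 1), $u^*=u^w$. This applies to every noncritical accumulation point. Noncriticality is an open condition, so $u^w$ is isolated in the connected accumulation set. Thus $u\to u^w$, and 2) gives $t=O(\mu)$ along the whole path. This proves the alternative.

Now suppose that a) holds on a regular path. We show that $\det Q(u^w)>0$ by the usual orientation argument (Ref. [19]).

Eliminate $\lambda$ and $u$ from (2). This preserves regularity because their diagonal Jacobian blocks are invertible. Let $D$ be the Jacobian determinant of the remaining equations in $(x,v)$. By Cramer's rule, $\dot\mu=\kappa D$ along the path, with $\kappa$ continuous and nowhere zero. The sign of $D$ is that of $(-1)^s\det B$, where $B$ is the Hessian of $\Phi_\mu$ on $\Omega$. At the start, $B$ is positive definite and $\dot\mu<0$. Hence $\dot\mu$ has the sign of $-\det B$ everywhere.

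Near the end of the path, in the chart,

$$\frac B{1-\mu}=\nabla^2F+\sum u_i\nabla^2g_i+\sum\frac{u_i^2}{\mu w_i}\nabla g_i\nabla g_i^T+O(\mu).$$

Since $t=O(\mu)$, we have $\nabla g_i(x)^Td=O(\mu)$ for $d\in Z$. Split the matrix according to $Z\oplus Z^\perp$. Its $Z$-block is $Q(u^w)+o(1)$, its off-diagonal blocks are bounded, and its $Z^\perp$-block has all eigenvalues at least $c/\mu$.

The Schur complement shows that $\det B$ eventually has the sign of $\det Q(u^w)$. Since $\mu\to0$, this sign must be positive.

Thus $\det Q(u^w)<0$ forces b). Then $u^w$ is not an accumulation point, and 1) gives $t\ge c\sqrt\mu$. ∎

Every positive $u\in\mathcal M$ equals $u^w$ for $w_i=-u_i\nabla g_i(0)^Td$, with $d$ as in (A2′), and $u^w$ is continuous in $w$. So if $\det Q$ is negative somewhere on $\mathcal M$, then $\det Q(u^w)<0$ for a nonempty open set of vectors $u^0$.

We finish with three examples. In each, $f_1=\dots=f_p=F$ and there are no equality constraints. The $g_i$ are convex and $\Omega$ is nonempty and bounded, so (A1), (A2′) and (A3) hold.

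**Example 2.7** (*The smoothness is sharp*) Let $x=(\xi,z)\in\mathbb R^2$ and

$$F=z,\qquad g=(-z,\ \varphi(\xi)-z,\ -\xi,\ z-1)^T.$$

Here $\varphi$ is convex and $C^2$, vanishes for $\xi\le0$, and is positive for $\xi>0$. The problem is convex and its unique minimizer is $0$. So $x\to0$ along the path from every initial point.

Equation (4) gives

$$u_1+u_2\to1,\qquad u_2\varphi'(\xi)=\frac{\mu w_3}\xi+O(\mu),\qquad\varphi(\xi)=\mu\Big(\frac{w_1}{u_1}-\frac{w_2}{u_2}\Big).$$

Put $R(\xi)=\varphi(\xi)/(\xi\varphi'(\xi))\in(0,1]$. It follows that

$$\frac{u_2}{u_1}=\frac{w_2+w_3R(\xi)}{w_1}+o(1).$$

The variable $\xi$ passes through all small positive values. Hence the multipliers diverge for every initial point if $R$ has no limit at $0$.

For $k\ge3$, take $\varphi(\xi)=\xi^k(1+\varepsilon\sin\log\xi)$ for $\xi>0$, with $\varepsilon>0$ small. This function is convex and $C^{k-1}$, and its derivative of order $k-1$ is locally Lipschitz. The origin is a minimizer of order $k$. However,

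$$\frac1{R(\xi)}=k+\frac{\varepsilon\cos\log\xi}{1+\varepsilon\sin\log\xi}$$

has no limit. So $C^k$ cannot be weakened to $C^{k-1,1}$ in Theorems 2.4 and 2.5.

Nor can (A4) be dropped for $C^\infty$ data. Put $b_j=1/j!$ for $j\ge3$. Choose a smooth $\varphi''\ge0$ which vanishes outside the intervals $[b_j,2b_j]$ and has positive integral on each. Since $\varphi'$ is constant on $[2b_j,b_{j-1}]$, we have $R(b_{j-1})\ge1-2/j$. On the other hand $\liminf_{\xi\to0}R(\xi)=0$. Otherwise $\varphi$ would be bounded below by a multiple of a power of $\xi$, although all its derivatives vanish at $0$.

**Example 2.8** (*The exceptional set is needed*) Let $x=(y,z)\in\mathbb R^3\times\mathbb R$ and

$$F_0=z+\tfrac45(y_1y_2+y_2y_3+y_3y_1),\qquad g_i=y_i^2-z\quad(i\le3),\qquad g_4=z-6.$$

On the feasible set $F_0\ge z/5$, so $0$ is a minimizer of order 2. Put $\gamma=4/125$. Since $\gamma<1/27$, the set

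$$\mathcal C=\{u\in\mathbb R^3_{++}:u_1+u_2+u_3=1,\ u_1u_2u_3=\gamma\}$$

is a smooth closed curve. Let $u(\theta)$ be a smooth periodic parametrization.

Let $T(\theta)$ be the matrix with diagonal $u(\theta)$ and all other entries $2/5$. Its determinant is $u_1u_2u_3-\gamma=0$. Its diagonal cofactors are $-\gamma(5-1/u_i)$, and their sum is

$$u_1u_2+u_2u_3+u_3u_1-\tfrac{12}{25}<0.$$

So its adjugate is $-\gamma YY^T$ for a smooth nonzero vector $Y(\theta)$, periodic up to sign. This vector satisfies $TY=0$ and $Y_i^2=5-1/u_i$.

Put $\theta=\varepsilon\log\mu$ and $X(\mu)=(\sqrt\mu\,Y(\theta),5\mu)$. At $X(\mu)$ we have

$$\nabla F_0+\sum_{i\le3}u_i(\theta)\nabla g_i=0,\qquad u_i(\theta)g_i=-\mu\quad(i\le3).$$

Set $x^0=X(1)$, $u^0=(u(0),1)$ and $u_4=\mu/(6-5\mu)$, so that $w=(1,1,1,1)$. These formulas define a path for $F=F_0+\psi$ provided that

$$\nabla\psi(X(\mu))=b(\mu):=-u_4\nabla g_4-\frac\mu{1-\mu}\big(X(\mu)-x^0\big).\tag{9}$$

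The function $b$ is smooth on $(0,6/5)$.

For small $\varepsilon>0$, the function $\rho=\|X(\mu)\|$ satisfies $\mu\rho'/\rho\ge1/4$ and is comparable to $\sqrt\mu$. Use $\rho$ as the parameter, and put $a(\rho)=\int_0^\rho b^TX'\,d\rho$. Then $X=O(\rho)$, $b=O(\rho^2)$ and $a=O(\rho^3)$, and each differentiation loses at most one power of $\rho$. Define

$$\psi(x)=a(\|x\|)+b(\|x\|)^T\big(x-X(\|x\|)\big),$$

and cut it off outside a ball slightly larger than $\{\|x\|\le\|x^0\|\}$.

Differentiation verifies (9). Also $D^j\psi=O(\|x\|^{3-j})$ for $j\le2$. Hence $F$ is $C^2$, and $0$ remains a minimizer of order 2. Along the path $x\to0$, while $(u_1,u_2,u_3)$ accumulates at every point of $\mathcal C$. Thus "almost every" cannot be replaced by "every" in Theorem 2.4.

**Example 2.9** (*A critical multiplier with probability one*) This problem is of the type considered in Ref. [15]. Let $x=(y,z)\in\mathbb R^2\times\mathbb R$, let $a_i=(\cos\frac{\pi i}3,\sin\frac{\pi i}3)^T$, and put

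$$F=z-\|y\|^2,\qquad g_i=2(a_i^Ty)^2-z\quad(i\le3),\qquad g_4=z-1.$$

On the feasible set $z\ge\frac32\|y\|^2$, so $F\ge z/3$ and $0$ is a minimizer of order 2. It is the only KKT point, because $F$ is multiplied by $\tau^2$ along the feasible curve $(\tau y,\tau^2z)$, $0\le\tau\le1$.

The set $\mathcal M$ is the unit simplex, and $u^w_i=w_i/(w_1+w_2+w_3)$. The matrix $Q(u)=4\sum u_ia_ia_i^T-2I$ has trace zero. Its determinant is negative except at $u=(\frac13,\frac13,\frac13)$.

By Theorem 2.6, every regular path converges to this single critical multiplier, whatever its weighted analytic center is. Unless $w_1=w_2=w_3$, Theorems 2.2 and 2.6 show that $\|x\|$ is exactly of order $\sqrt\mu$. By Theorem 1.1, this describes the method for almost every initial point.
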